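\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{On the Hardness of Approximation of Fair $k$-Center with Relaxed Requirements:
Sharp Thresholds at $\ln\ln n$ and $\frac12\ln n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fair $k$-center problem asks for $r_i$ centers from each group $G_i$ of an $n$-point metric space, so that the largest distance from a point to the centers is as small as possible. Thejaswi showed that no polynomial-time algorithm beats factor $3$ unless $\p=\np$, both for two groups and when one center is required per group. We prove that the barrier remains when the algorithm may open $\beta r_i$ centers in every group, for a factor $\beta$ that grows with $n$. We also determine, including the leading constant, the value of $\beta$ at which it disappears.

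For two groups, beating factor $3$ is $\np$-hard with $\beta=(1-\epsilon)\ln\ln n$, even if the requirements are proportional to the group sizes. In the one-per-group regime, it is $\np$-hard with $\beta=(\frac12-\epsilon)\ln n$. Both bounds are tight: we give deterministic polynomial-time algorithms that achieve factor $2$ with $\beta=\ln\ln n+O(1)$ for any fixed number of groups, and with $\beta=(\frac12+o(1))\ln n$ for arbitrarily many groups.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A common way to summarize a data set is to pick $k$ of its points so that every other point is close to one of them. The $k$-center problem measures such a summary by the largest of these distances. It can be approximated within factor $2$, and no better unless $\p=\np$~\cite{gonzalez,hs85}. When the points belong to demographic groups, one may also prescribe the number $r_i$ of centers that come from each group $G_i$. This is the fair $k$-center problem~\cite{kleindessner}, for which factor $3$ is achievable~\cite{chen,jones}.

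Thejaswi~\cite{thejaswi}, building on Chuzhoy et al.~\cite{chuzhoy}, proved that the step from $2$ to $3$ cannot be avoided. A $(3-\epsilon)$-approximation is $\np$-hard for two groups with positive requirements, and also for $k$ groups with one center each. That result concerns algorithms that meet the requirements exactly, and \cite{thejaswi} names relaxed fairness constraints as a place where better guarantees might be found.

A standard relaxation lets the algorithm open up to $\beta r_i$ centers in group $G_i$, while its radius is still compared with that of the best exactly fair solution. With $\beta$ slightly above $\ln n$, randomized rounding even attains the optimal radius. So the factor-$3$ barrier must give way somewhere between $\beta=1$ and $\beta\approx\ln n$.

\xhdr{Technical challenges}
In the supplier version of the problem, the incidence graph of a set cover instance shows at once that the barrier lasts until $\beta$ is logarithmic. In the center version the candidate centers must be served too, and a point that serves a candidate within distance $1$ serves all clients of that candidate within distance $2$. A reduction must therefore make it hard to serve the candidates as well. Chuzhoy et al.~\cite{chuzhoy} do this by stacking covering instances in layers, and we use their layered design.

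A sharp bound places conflicting demands on the two layers. With two groups, $\beta k$ centers can cover all but an $e^{-\beta}$ fraction of the candidates. The lower instance must then remain unsolved when almost all of its sets are available. Its optimal cover must nevertheless be small enough to fit into the same budget. We need both properties for $e^{\beta}=(\ln n)^{1-\epsilon}$, in an instance of polynomial size. With many groups, the natural composition squares the instance size and so loses a factor $2$ against $\ln n$. The difficulty there is to decide whether this loss is real.

\begin{tcolorbox}
\textbf{Question:} \emph{By what factor must a polynomial-time algorithm be allowed to exceed the group requirements before it can approximate the radius within a factor below $3$?}
\end{tcolorbox}

\xhdr{Our contributions}
We answer the question up to a factor $1+o(1)$ in both regimes of~\cite{thejaswi}, whose two theorems are the case $\beta=1$. The first two rows of the table are our main results, and the same proofs give the last two rows.

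\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Regime & Beating $3$ is $\np$-hard for $\beta=$ & Factor $2$ holds for $\beta=$\\
\hline
two groups & $(1-\epsilon)\ln\ln n$ & $\ln\ln n+O(1)$\\
one per group & $(\frac12-\epsilon)\ln n$ & $(\frac12+o(1))\ln n$\\
\hline
two groups, $k/\min_i r_i\le K$, $K$ large & $(1-\epsilon)\ln K$ & $\ln K+2$\\
one per group, $k\le n^\gamma$, $\gamma\le\frac12$ & $(1-\epsilon)\gamma\ln n$ & $\gamma\ln n+2$\\
\hline
\end{tabular}
\end{center}

The lower bounds (Theorems~\ref{thm:two} and~\ref{thm:one}) assume only $\p\ne\np$, and all nonzero distances in the hard instances lie in $\{1,2,3\}$. The algorithms (Theorem~\ref{thm:alg}) are deterministic and apply to arbitrary requirements. In particular, the factor $2$ lost by the composition is real: $(\frac12+o(1))\ln n$ suffices on every instance.

Section~\ref{sec:problem} contains the definitions and the known results that we use. We prove the lower bounds in Section~\ref{sec:hardness} and the upper bounds in Section~\ref{sec:algorithms}. Sections~\ref{sec:related} and~\ref{sec:conclusions} discuss related work and open questions.

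\section{Problem Definitions}\label{sec:problem}

\begin{definition}[Fair $k$-center]
An instance consists of a metric space $(U,d)$ on $n$ points, a partition of $U$ into groups $G_1,\dots,G_t$, and integer requirements $1\le r_i\le|G_i|$ with sum $k$. For $S\subseteq U$ let $\cost(S)=\max_{u\in U}\min_{s\in S}d(u,s)$. We write $\opt$ for the least cost of a set $S$ with $|S\cap G_i|=r_i$ for all $i$, and we let $r_{\min}=\min_i r_i$. The instance is \emph{one-per-group} if every $r_i$ equals $1$, and \emph{proportional} if $r_i/k=|G_i|/n$ for all $i$.
\end{definition}

\begin{definition}[Relaxed requirements]
A set $S\subseteq U$ is \emph{$\beta$-fair} if $|S\cap G_i|\le\beta r_i$ for all $i$. An \emph{$(\alpha,\beta)$-approximation algorithm} returns a $\beta$-fair set of cost at most $\alpha\cdot\opt$. If $\beta$ depends on $n$, this is required only for sufficiently large $n$.
\end{definition}

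A $\beta$-fair set may have $\beta k$ points. Our lower bounds therefore also apply to algorithms that must open exactly $k$ centers. Adding centers never increases the cost, so one can always ensure $|S\cap G_i|\ge r_i$ as well. The \emph{truncated metric} of a graph is the minimum of $3$ and the shortest-path distance.

\begin{definition}[Label cover]
An instance $\LL$ consists of a bipartite multigraph with left side $A$ and right side $B$, an alphabet $\Sigma$, and a partial map $\pi_e$ from $\Sigma$ to $\Sigma$ for each edge $e$. A labeling $(\sigma_w)_{w\in A\cup B}$ satisfies $e=(a,b)$ if $\pi_e(\sigma_a)=\sigma_b$. The \emph{value} of $\LL$ is the largest fraction of edges that a labeling satisfies. The instance is \emph{biregular} if the degree is constant on each side. In the \emph{$p$-fold repetition} $\LL^{\otimes p}$, vertices, edges and labels are $p$-tuples of those of $\LL$, and the maps act coordinatewise.
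\end{definition}

We use four known results.

\begin{fact}[Moshkovitz and Raz~\cite{mr}; see also~\cite{dh}]\label{fact:mr}
There is a constant $C_0$ with the following property. Given a 3SAT formula of size $N$ and an integer $g\ge2$ with $g^{C_0}\le\ln N$, one can construct in time $\mathrm{poly}(N)$ a label cover instance with $\ln|\Sigma|\le g^{C_0}$. Its value is $1$ if the formula is satisfiable, and at most $1/g$ otherwise.
\end{fact}

\begin{fact}[Dinur and Steurer~{\cite[Corollary 1.3]{ds}}]\label{fact:rep}
If $\LL$ has value at most $\rho$, then $\LL^{\otimes p}$ has value at most $(4\rho)^{p/4}$.
\end{fact}

\begin{fact}[Dinur and Steurer~{\cite[Corollary 1.5]{ds}}]\label{fact:sc}
For every $\epsilon>0$, it is $\np$-hard to approximate set cover within $(1-\epsilon)\ln m$, where $m$ is the number of elements plus the number of sets.
\end{fact}

\begin{fact}[Powers of explicit expanders and the mixing lemma; see~\cite{hlw}]\label{fact:exp}
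For every integer $g\ge2$ there is $\Delta\le g^{O(1)}$ such that, for every $\nu\ge1$, one can construct in time $\mathrm{poly}(\nu,g)$ a $\Delta$-regular multigraph on $\nu$ vertices with the following property. For all vertex sets $P$ and $Q$, at most $\Delta\bigl(|P||Q|/\nu+\sqrt{|P||Q|}/g\bigr)$ of its $\Delta\nu$ arcs lead from $P$ to $Q$.
\end{fact}

\section{Hardness of Approximation}\label{sec:hardness}

Both reductions build a graph with a root and three layers, as in~\cite{chuzhoy}. The root is adjacent to the whole upper layer. One covering problem is placed between the upper and middle layers, and another between the middle and lower layers. If both have small covers, then $\opt\le1$. Otherwise every $\beta$-fair set leaves some lower point at distance $3$.

\subsection{Two groups regime}

\begin{theorem}\label{thm:two}
Assume $\p\ne\np$, and fix $\alpha<3$ and $\epsilon\in(0,1)$. For proportional instances of fair $k$-center with two groups:
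\begin{enumerate}
\item[(i)] there is no polynomial-time $\bigl(\alpha,(1-\epsilon)\ln\ln n\bigr)$-approximation algorithm;
\item[(ii)] for every constant $K$ that is large enough in terms of $\epsilon$, there is no polynomial-time $\bigl(\alpha,(1-\epsilon)\ln K\bigr)$-approximation algorithm, even if $k/r_{\min}\le K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from a 3SAT formula $\varphi$ of size $N$, in four steps. We first obtain a label cover instance with small degrees (Claims~\ref{cl:lc} and~\ref{cl:agree}). From it we derive a set cover instance whose universe is not much larger than its intended cover (Claim~\ref{cl:top}). We next derive a hypergraph in which either a tiny set hits all edges, or every such set contains nearly all vertices (Claim~\ref{cl:bottom}). Finally, we combine the two (Claims~\ref{cl:yes} and~\ref{cl:no}).

\begin{claim}\label{cl:lc}
There is an absolute integer constant $C\ge4$ with the following property. For every integer $h\ge2$ with $h^C\le\ln N$, one can construct in time $\mathrm{poly}(N)$ a biregular label cover instance $\LL$ with both degrees at most $h^C$, with $2\le|\Sigma|\le\exp(h^C)$, and with $|A|\ge N$. Its value is $1$ if $\varphi$ is satisfiable, and at most $1/h$ otherwise.
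\end{claim}

\begin{proof}
Apply Fact~\ref{fact:mr} with $g=3h$, delete isolated vertices, and take $\Delta$ from Fact~\ref{fact:exp}. We may assume $|\Sigma|\ge2$. We use two transformations from~\cite{mr}, both of which preserve value $1$.

\emph{Degree reduction.} Consider a right vertex $b$ with $\nu$ incident edges. Replace $b$ by one new vertex for each of these edges, and place the graph of Fact~\ref{fact:exp} on the new vertices. For each arc $(e,e')$, join the new vertex $e$ to the left endpoint of $e'$, using the map $\pi_{e'}$. After doing this for all $b$, the right degrees are $\Delta$ and the left degrees have been multiplied by $\Delta$.

Fix a labeling of the new instance. Let $P_\tau$ be the set of new vertices of $b$ labeled $\tau$. Let $Q_\tau$ be the set of old edges at $b$ that map the label of their left endpoint to $\tau$. By Fact~\ref{fact:exp} and the Cauchy--Schwarz inequality, the number of satisfied new edges that arise from $b$ is at most
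\[
\Delta\sum_\tau\Bigl(\frac{|P_\tau||Q_\tau|}{\nu}+\frac{\sqrt{|P_\tau||Q_\tau|}}{g}\Bigr)
\le\Delta\Bigl(\max_\tau|Q_\tau|+\frac{\nu}{g}\Bigr).
\]
The best label for $b$ satisfies $\max_\tau|Q_\tau|$ old edges. Hence the value grows by at most $1/g$.

\emph{Switching sides.} Suppose that all right degrees are $\Delta$, and exchange the two sides. A former right vertex $b$ now takes a label $(\sigma_e)_{e\ni b}\in\Sigma^\Delta$. The map on an edge $e\ni b$ sends this label to $\sigma_e$ if the values $\pi_{e'}(\sigma_{e'})$, $e'\ni b$, are all defined and equal, and it is undefined otherwise. We regard $\Sigma$ as a subset of $\Sigma^\Delta$. If an edge at $b$ is satisfied in the new instance, then labeling $b$ with the common value satisfies it in the old one. So the value does not grow.

Apply degree reduction, switch sides, and apply degree reduction again. The left degree is now $\Delta^2$, the right degree is $\Delta$, and the logarithm of the alphabet size is at most $\Delta g^{C_0}$. All three are at most $h^C$ for a suitable $C$, so $h^C\le\ln N$ also gives the hypothesis of Fact~\ref{fact:mr}. If $\varphi$ is unsatisfiable, the value is at most $3/g=1/h$. Taking $N$ disjoint copies gives $|A|\ge N$.
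\end{proof}

Given a list $L_a\subseteq\Sigma$ for each left vertex $a$, we say that two edges $e=(a,b)$ and $e'=(a',b)$ \emph{agree} if $\pi_e(L_a)\cap\pi_{e'}(L_{a'})\ne\emptyset$.

\begin{claim}\label{cl:agree}
Consider a biregular instance of value at most $\rho$ and lists of size at most $\ell$. Choose a uniform right vertex and two independent uniform edges at it. These edges agree with probability at most $\ell^2\rho$.
\end{claim}

\begin{proof}
Label each left vertex $a$ with a random member of $L_a$. Independently, for each right vertex $b$, choose a random edge $e'=(a',b)$ and a random $\sigma'\in L_{a'}$, and label $b$ with $\pi_{e'}(\sigma')$. Use an arbitrary label when a list is empty or the image is undefined. Given $e'$, each edge at $b$ that agrees with $e'$ is satisfied with probability at least $1/\ell^2$. The expected fraction of satisfied edges is at most $\rho$, and the claim follows.
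\end{proof}

\xhdr{Parameters}
Fix an integer $c\ge2$ with $(c^2-1)/(c^2+5Cc)\ge1-\epsilon/2$. Let $h$ be a power of two that is large enough in terms of $c$, and put
\[
\lambda=c^2\ln h,\qquad \beta=(c^2-1)\ln h,\qquad D=h^{c^2+3Cc},\qquad q=hD,\qquad R=h^{c^2+5Cc}.
\]
We choose $h$ at the end of the proof, subject to $R\le\ln N$. Let $\LL$ be the instance of Claim~\ref{cl:lc}, and let $\kappa=|A|$. From here on, implied constants and the degrees of polynomials may depend on $c$.

The next claim uses the partition systems of Lund and Yannakakis~\cite{ly} and Feige~\cite{feige}; see also~\cite{nss,moshkovitz}. Besides the gap $\lambda$, we need the bound on $|X|/\kappa$, whose logarithm is close to $\lambda$.

\begin{claim}\label{cl:top}
One can construct in time $\mathrm{poly}(N)$ a set cover instance $(X,\FF)$ with $|X|\le D\kappa$ and the following properties. If $\varphi$ is satisfiable, there is a cover with at most $\kappa$ sets. Otherwise there is no cover with at most $\lambda\kappa$ sets.
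\end{claim}

\begin{proof}
Let $\ell=\lfloor(c+1)\lambda\rfloor$. A \emph{pattern} is a partial function $\psi$ from $\Sigma$ to $[c]$ that is defined on at most $\ell$ labels. A function $\chi:\Sigma\to[c]$ \emph{avoids} $\psi$ if $\chi(\tau)\ne\psi(\tau)$ wherever $\psi$ is defined. The number of patterns is at most
\[
(c|\Sigma|+1)^\ell=\exp\bigl(O(h^C\ln h)\bigr)\le\exp(h^{C+1}/2)\le N.
\]
A random $\chi$ avoids a given pattern with probability at least
\[
(1-1/c)^\ell\ge e^{-\ell/(c-1)}\ge h^{-(c^2+4c)}.
\]
By conditional expectations, we can find in polynomial time a function that avoids at least this fraction of any given set of patterns. Repeating this on the remaining patterns gives a family $\PP$ of at most $h^{c^2+4c+C+1}$ functions such that every pattern is avoided by one of them.

The elements of $X$ are the tuples $(b,e_1,\dots,e_c,\chi)$, where $b\in B$, the $e_j$ are edges at $b$ (not necessarily distinct), and $\chi\in\PP$. The family $\FF$ has a set $F_{a,\sigma}$ for each $a\in A$ and $\sigma\in\Sigma$. This set contains $(b,e_1,\dots,e_c,\chi)$ if, for some $j$, the edge $e_j$ has left endpoint $a$ and $\chi(\pi_{e_j}(\sigma))=j$. There are at most $\kappa h^C$ choices for $e_1$, and then at most $h^C$ choices for each further edge. Thus $|X|\le\kappa h^{Cc}|\PP|\le D\kappa$, because $4c\le Cc$ and $C+1\le Cc$.

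If a labeling satisfies all edges, then the sets $F_{a,\sigma_a}$, $a\in A$, cover $X$: for a given element, take $j=\chi(\sigma_b)$.

Now suppose that $\LL$ has value at most $1/h$, and choose at most $\lambda\kappa$ sets. Let $L_a$ consist of the labels $\sigma$ for which $F_{a,\sigma}$ is chosen. Pick a uniform $b$ and independent uniform edges $e_j=(a_j,b)$ for $j\in[c]$. Each $a_j$ is uniform in $A$, so $\sum_j|L_{a_j}|$ has mean at most $c\lambda$. By Markov's inequality, this sum is at most $\ell$ with probability at least $1/(c+1)$.

Apply Claim~\ref{cl:agree} with all lists longer than $\ell$ emptied. The probability that the sum is at most $\ell$ and some $e_i,e_j$ with $i\ne j$ agree is then at most $c^2\ell^2/h<1/(c+1)$. So for some outcome, the sets $\pi_{e_j}(L_{a_j})$ are pairwise disjoint and have total size at most $\ell$. Let $\psi$ be the pattern that equals $j$ on $\pi_{e_j}(L_{a_j})$, and let $\chi\in\PP$ avoid $\psi$. No chosen set contains $(b,e_1,\dots,e_c,\chi)$.
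\end{proof}

The hypergraph in the next claim has the same kind of gap as that of Dinur, Guruswami, Khot and Regev~\cite{dgkr}. As in long-code reductions for that problem, a hyperedge compares two left vertices with a common neighbor. We encode labels by a Hadamard code over $\mathbb F_q$ instead, which keeps the size polynomial when $q$ is almost $\ln N$.

\begin{claim}\label{cl:bottom}
One can construct in time $\mathrm{poly}(N)$ a hypergraph $(V,\HH)$ such that $q$ divides $|V|$, every hyperedge has at most $qh^{C+1}$ vertices, and the following holds. If $\varphi$ is satisfiable, some set of $|V|/q$ vertices meets every hyperedge. Otherwise every set of at least $|V|/q$ vertices contains a hyperedge.
\end{claim}

\begin{proof}
Let $p=56(c^2+3Cc+1)$. We work with the biregular instance $\LL^{\otimes p}$, with left side $A'$ and alphabet $\Sigma'$. It has polynomial size, and $\ln|\Sigma'|\le ph^C$. If $\varphi$ is unsatisfiable, then by Fact~\ref{fact:rep} its value is at most $(4/h)^{p/4}\le h^{-p/8}=q^{-7}$.

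Since $q$ is a power of two, we can identify $\Sigma'$ with a subset of $\mathbb F_q^\mu$, where $\mu=\lceil\log_q|\Sigma'|\rceil$. Let $\Omega$ be the set of affine functions from $\mathbb F_q^\mu$ to $\mathbb F_q$, so that $|\Omega|=q^{\mu+1}\le q^2|\Sigma'|$. For uniform $\omega\in\Omega$, the events $\omega(\sigma)=0$, $\sigma\in\Sigma'$, have probability $1/q$ and are pairwise independent.

Let $V=A'\times\Omega$ and $s=\lfloor2q\ln|\Sigma'|\rfloor+1$. Take any two edges $e=(a,b)$ and $e'=(a',b)$, possibly equal, and any $\omega_1,\dots,\omega_s,\omega'_1,\dots,\omega'_s\in\Omega$. We make
\[
\{(a,\omega_i):i\in[s]\}\cup\{(a',\omega'_i):i\in[s]\}
\]
a hyperedge if the following condition holds:
\begin{equation}\label{eq:edge}
\text{whenever $\pi_e(\sigma)$ and $\pi_{e'}(\sigma')$ are defined and equal, some $i$ has $\omega_i(\sigma)=0$ or $\omega'_i(\sigma')=0$.}
\end{equation}
A hyperedge has at most $2s=O(qh^C)\le qh^{C+1}$ vertices. Moreover,
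\[
2s\ln|\Omega|=O(qh^{2C})\le qh^{2C+1}\le R\le\ln N.
\]
So there are at most $N$ candidates for each pair of edges, and the construction takes polynomial time.

If a labeling satisfies all edges, then by~\eqref{eq:edge} the set $\{(a,\omega):\omega(\sigma_a)=0\}$ meets every hyperedge. It has $|V|/q$ vertices.

Now let $\varphi$ be unsatisfiable, and let $I\subseteq V$ have at least $|V|/q$ vertices. Put $I_a=\{\omega:(a,\omega)\in I\}$, and call $a$ \emph{dense} if $|I_a|\ge|\Omega|/(2q)$. At least a $1/(2q)$ fraction of $A'$ is dense. For dense $a$, let $L_a$ be the set of labels at which fewer than $|I_a|/(2q)$ functions of $I_a$ vanish. For all other $a$, let $L_a=\emptyset$.

To bound $|L_a|$ for dense $a$, let $Y(\omega)$ be the number of zeros of $\omega$ in $L_a$. For uniform $\omega\in\Omega$, the mean of $Y$ is $|L_a|/q$, and by pairwise independence its variance is at most $|L_a|/q$. Conditioned on $\omega\in I_a$, its mean is at most $|L_a|/(2q)$. Hence
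\[
\frac{|L_a|}{q}\ \ge\ \operatorname{Var}Y\ \ge\ \frac1{2q}\Bigl(\frac{|L_a|}{2q}\Bigr)^2,
\]
which gives $|L_a|\le8q^2$.

Next, draw $s$ independent uniform functions from $I_a$. The probability that some label outside $L_a$ is a zero of none of them is at most $|\Sigma'|e^{-s/(2q)}<1$. So for each dense $a$ we can fix $s$ functions in $I_a$ whose zeros cover $\Sigma'\setminus L_a$.

Choose $e=(a,b)$ and $e'=(a',b)$ as in Claim~\ref{cl:agree}. By biregularity and Jensen's inequality, $a$ and $a'$ are both dense with probability at least $1/(4q^2)$. The two edges agree with probability at most $(8q^2)^2q^{-7}<1/(4q^2)$. So some pair of edges has dense left endpoints and does not agree. For this pair, $\pi_e(\sigma)=\pi_{e'}(\sigma')$ implies that $\sigma\notin L_a$ or $\sigma'\notin L_{a'}$. The functions fixed for $a$ and $a'$ therefore satisfy~\eqref{eq:edge}, and they form a hyperedge inside $I$.
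\end{proof}

\xhdr{The fair $k$-center instance}
If some element of $X$ lies in no set of $\FF$, then $\varphi$ is unsatisfiable and we stop. Otherwise we build the following graph.
\begin{itemize}
\item The \emph{upper layer} is $\FF\times V$. Each of its points is adjacent to a root $o$.
\item The \emph{middle layer} is $X\times V$. We join $(x,v)$ to $(F,v)$ whenever $x\in F$.
\item The \emph{lower layer} is $X\times\HH$. We join $(x,H)$ to $(x,v)$ whenever $v\in H$.
\end{itemize}
Thus each $v$ carries a copy of the set cover instance, and each $x$ carries a copy of the hypergraph. The lower layer goes into $G_2$, and all other points go into $G_1$. Put
\[
M=\kappa|V|,\qquad r_1=(1+2/h)M,\qquad r_2=\lceil2M/R\rceil.
\]
The number $r_1$ is an integer because $h$ divides $|V|$. Since $M\ge N\ge R$, we have $r_2\le3M/R\le r_1$. Hence
\begin{equation}\label{eq:share}
k/r_{\min}=1+r_1/r_2\le1+(1+2/h)R/2\le R.
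\end{equation}
Let $n_0$ be the number of points so far. Add \emph{pendant} points, adjacent only to $o$, to both groups until $|G_i|=n_0r_i$. With the truncated metric we obtain a proportional instance with $N\le n\le N^{O(1)}$.

\begin{claim}\label{cl:yes}
If $\varphi$ is satisfiable, then $\opt\le1$.
\end{claim}

\begin{proof}
Let $\FF^*$ be a cover with at most $\kappa$ sets, and let $V^*$ be a set of $|V|/q$ vertices that meets every hyperedge. Open $\{o\}\cup(\FF^*\times V)\cup(X\times V^*)$. The root serves the upper and pendant points within distance $1$. The second part serves the middle layer, and the third part serves the lower layer. All these centers lie in $G_1$, and their number is at most
\[
1+M+|X||V|/q\le1+M+M/h\le r_1.
\]
Add arbitrary points to meet both requirements exactly.
\end{proof}

\begin{claim}\label{cl:no}
If $\varphi$ is unsatisfiable, then no $\beta$-fair set has cost less than $3$.
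\end{claim}

\begin{proof}
Let $S$ be $\beta$-fair. Let $Z$ be the set of middle points that are neither in $S$ nor adjacent to $S\cap G_1$. For each $v\in V$ we obtain a cover of $X$ as follows: take all $F$ with $(F,v)\in S$, and for each $x$ with $(x,v)\in S\cup Z$ take one set that contains $x$. Each of these covers has more than $\lambda\kappa$ sets. Summing over $v$ gives $|S\cap G_1|+|Z|>\lambda M$. For large $h$,
\[
|S\cap G_1|\le(c^2-1)(\ln h)(1+2/h)M\le(\lambda-1)M,
\]
so $|Z|>M$. The number of middle points adjacent to $S\cap G_2$ is at most
\[
\beta r_2\cdot qh^{C+1}\le h\cdot\frac{3M}{R}\cdot qh^{C+1}=3Mh^{C+3-2Cc}\le\frac M2.
\]
Hence at least $M/2$ middle points are neither in $S$ nor adjacent to $S$. For some $x\in X$, at least
\[
\frac{M}{2|X|}\ge\frac{|V|}{2D}\ge\frac{|V|}{q}
\]
of these points lie in $\{x\}\times V$. By Claim~\ref{cl:bottom}, they include $\{x\}\times H$ for some hyperedge $H$. The set $\{x\}\times H$ is nonempty and is the whole neighborhood of the lower point $(x,H)$. Every point within distance $2$ of $(x,H)$ lies in this neighborhood or is adjacent to it. So no such point belongs to $S$.
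\end{proof}

By Claims~\ref{cl:yes} and~\ref{cl:no}, an algorithm that returns a $\beta$-fair set of cost at most $\alpha\cdot\opt$ decides whether $\varphi$ is satisfiable. By the choice of $c$, we have $\beta\ge(1-\epsilon/2)\ln R$. It remains to choose $h$.

For (i), take the largest power of two $h$ for which $R\le\ln N$. Then $h$ tends to infinity with $N$, and $\ln R\ge\ln\ln N-O(1)\ge\ln\ln n-O(1)$. Thus $\beta\ge(1-\epsilon)\ln\ln n$ for large $N$.

For (ii), take the largest power of two $h$ for which $R\le K$, and consider formulas with $\ln N\ge K$. For large $K$, this $h$ is large enough, and $\beta\ge(1-\epsilon/2)(\ln K-O(1))\ge(1-\epsilon)\ln K$. By~\eqref{eq:share}, $k/r_{\min}\le K$.

In both cases, formulas of bounded size are decided by exhaustive search.
\end{proof}

\begin{remark}\label{rem:fixed}
Part (i) holds for every fixed number $t\ge2$ of groups. Add $t-2$ groups, each with $n_0$ pendant points and requirement $1$. No new point is adjacent to the middle layer, so the proofs of Claims~\ref{cl:yes} and~\ref{cl:no} still apply.
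\end{remark}

\subsection{One-per-group regime}

With many groups, each copy of the lower instance can have its own budget. It then suffices that the upper layer misses a single copy, and the threshold becomes exponentially larger.

\begin{theorem}\label{thm:one}
Assume $\p\ne\np$, and fix $\alpha<3$, $\epsilon\in(0,1)$ and a rational $\gamma\in(0,\frac12]$. There is no polynomial-time $\bigl(\alpha,(1-\epsilon)\gamma\ln n\bigr)$-approximation algorithm for one-per-group fair $k$-center, even if $k\le n^\gamma$. In particular, neither $\beta=\frac{1-\epsilon}{2}\ln n$ nor $\beta=(1-\epsilon)\ln k$ suffices to beat factor $3$.
\end{theorem}

\begin{proof}
We use such an algorithm to approximate set cover. After describing the construction, we show that a small cover gives $\opt\le1$ (Claim~\ref{cl:oneyes}), and that a $\beta$-fair set of cost below $3$ gives a small cover (Claim~\ref{cl:oneno}).

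Let $(X,\FF)$ be a set cover instance in which every element lies in some set. We may assume that $m=|X|+|\FF|$ is large. Let $z=\lceil\ln m\rceil$, and let $\kappa$ be an integer with $1\le\kappa\le m^{\epsilon/4}$. The graph has a root $o$ and $z$ disjoint copies of the following \emph{block}.
\begin{itemize}
\item \emph{Upper points} $(F,j)$, for $F\in\FF$ and $j\in[\kappa]$. They are adjacent to $o$. The upper points of the block with the same $j$ form a group.
\item \emph{Middle points} $(x,F,j)$, for $x\in X$, $F\in\FF$ and $j\in[\kappa]$. The point $(x,F,j)$ is adjacent to every upper point $(F',j')$ of the block with $x\in F'$. The middle points of the block with the same pair $(x,j)$ form a group.
\item \emph{Lower points} $(x,x')$, for $x,x'\in X$. The point $(x,x')$ is adjacent to every middle point $(x,F,j)$ of the block with $x'\in F$.
\end{itemize}
One further group $G_0$ consists of the root and the lower points of all blocks. There are $k=1+z\kappa(|X|+1)\le2z\kappa m$ groups and at most $z\kappa m^2$ points. Add pendant points, adjacent only to $o$, to $G_0$ until $n=\lceil(2z\kappa m)^{1/\gamma}\rceil$. This is possible because $\gamma\le\frac12$. We use the truncated metric and require one center per group. The instance has polynomial size and satisfies $k\le n^\gamma$. For large $m$,
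\begin{equation}\label{eq:beta}
\beta:=(1-\epsilon)\gamma\ln n\le(1-\epsilon)(1+\epsilon/2)\ln m\le(1-\epsilon/2)\ln m<z.
\end{equation}

\begin{claim}\label{cl:oneyes}
If $X$ has a cover $F_1,\dots,F_\kappa$, then $\opt\le1$.
\end{claim}

\begin{proof}
Open $o$ and, in every block, the points $(F_j,j)$ and $(x,F_j,j)$ for all $j\in[\kappa]$ and $x\in X$. This selects one point from each group. The upper and pendant points are adjacent to $o$. A middle point with first coordinate $x$ is adjacent to $(F_j,j)$ when $x\in F_j$. A lower point $(x,x')$ is adjacent to $(x,F_j,j)$ when $x'\in F_j$.
\end{proof}

\begin{claim}\label{cl:oneno}
From a $\beta$-fair set $S$ of cost less than $3$, one can compute in polynomial time a cover of $X$ with at most $\beta\kappa$ sets.
\end{claim}

\begin{proof}
By~\eqref{eq:beta}, $|S\cap G_0|<z$, so some block has no lower point in $S$. We work in this block. Its upper centers $(F,j)$ name at most $\beta\kappa$ sets. If these sets cover $X$, we return them. Otherwise let $x$ be an element that they miss.

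Consider any $x'\in X$. Each point within distance $2$ of $(x,x')$ lies in the block and is of one of three kinds: a lower point, an upper point $(F,j)$ with $x\in F$, or a middle point $(x,F,j)$ with $x'\in F$. The set $S$ has no point of the first two kinds, so it has one of the third kind. Hence the sets $F$ for which some $(x,F,j)$ is in $S$ cover $X$. These centers come from $\kappa$ groups, so there are at most $\beta\kappa$ of them.
\end{proof}

Run the assumed algorithm for every $\kappa\le m^{\epsilon/4}$, and apply Claim~\ref{cl:oneno} whenever the returned cost is below $3$. Also run the greedy set cover algorithm, and output the smallest cover found.

Let $\kappa^*$ be the size of an optimal cover. If $\kappa^*\le m^{\epsilon/4}$, then the two claims and~\eqref{eq:beta} show that the run with $\kappa=\kappa^*$ gives at most $(1-\epsilon/2)\kappa^*\ln m$ sets. Suppose instead that $\kappa^*>m^{\epsilon/4}$. Each greedy step covers at least a $1/\kappa^*$ fraction of the remaining elements, so at most $\kappa^*$ elements remain after $\lceil\kappa^*\ln(|X|/\kappa^*)\rceil$ steps. For large $m$, the greedy cover therefore has at most
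\[
\kappa^*\bigl(\ln(m/\kappa^*)+2\bigr)\le(1-\epsilon/5)\kappa^*\ln m
\]
sets. We have approximated set cover within $(1-\epsilon/5)\ln m$, which contradicts Fact~\ref{fact:sc}. The last sentence of the theorem is the case $\gamma=\frac12$, in which $\ln k\le\frac12\ln n$.
\end{proof}

\section{Matching Algorithms}\label{sec:algorithms}

We now show that factor $2$ becomes achievable just above each of these bounds.

\begin{theorem}\label{thm:alg}
Fair $k$-center with $t$ groups has a deterministic polynomial-time $(2,\beta)$-approximation algorithm for each of the following values:
\begin{enumerate}
\item[(i)] $\beta=\lceil\ln(t(1+\ln n))\rceil+1$;
\item[(ii)] $\beta=\lceil\ln(k/r_{\min})\rceil+1$;
\item[(iii)] $\beta=\frac12\ln n+O\bigl((\ln n)^{3/4}\ln\ln n\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
All three algorithms round the same linear program. Parts (i) and (ii) follow from derandomized sampling (Claim~\ref{cl:sample}). For part (iii), sampling handles the points that have fractional mass at least about $2$ within twice the radius. Claim~\ref{cl:light} handles all other points with few centers.

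For a radius $\rho$, let
\[
\Gamma_1(u)=\{f\in U:d(u,f)\le\rho\},\qquad \Gamma_2(u)=\bigcup_{f\in\Gamma_1(u)}\Gamma_1(f).
\]
For $y\in\mathbb R^U$, we call $y(T)=\sum_{f\in T}y_f$ the \emph{mass} of $T$. Let $\rho$ be the smallest value taken by $d$ for which the system
\[
y\ge0,\qquad y(G_i)=r_i\quad(i\in[t]),\qquad y(\Gamma_1(u))\ge1\quad(u\in U)
\]
is feasible, and fix a solution $y$. An optimal set of centers is feasible for radius $\opt$, so $\rho\le\opt$.

Given a set $S$ of centers, call a point $f$ \emph{dominated} if $S$ meets $\Gamma_1(f)$. Call a point $u$ \emph{served} if $S$ meets $\Gamma_2(u)$, that is, if some point of $\Gamma_1(u)$ is dominated. If all points are served, then $\cost(S)\le2\cdot\opt$. We also use that the union of a $\beta$-fair set and a $\beta'$-fair set is $(\beta+\beta')$-fair.

\begin{claim}\label{cl:sample}
Given sets $T_j\subseteq U$ with rational weights $w_j\ge0$ and an integer $b\ge0$, one can find, in time polynomial in $b$ and the input size, a $b$-fair set $S$ with
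\[
\sum_{j:\,T_j\cap S=\emptyset}w_j\le\sum_jw_je^{-b\,y(T_j)}.
\]
\end{claim}

\begin{proof}
Draw $br_i$ independent samples from each $G_i$, where a sample equals $f$ with probability $y_f/r_i$. A set $T$ is missed with probability $\prod_i(1-y(T\cap G_i)/r_i)^{br_i}\le e^{-b\,y(T)}$. Conditional probabilities have the same product form. So we can fix the samples one at a time without increasing the expected missed weight.
\end{proof}

\emph{Part (i).} We first cover the points and then cover the cover, an idea of Panigrahy and Vishwanathan~\cite{pv}. Apply Claim~\ref{cl:sample} to all sets $\Gamma_1(u)$, with unit weights and $b_0=\lfloor\ln n\rfloor+1$. The missed weight is below $1$, so the resulting $b_0$-fair set $S_0$ meets every $\Gamma_1(u)$.

We do not open $S_0$. Instead, for each $f\in S_0\cap G_i$, give the set $\Gamma_1(f)$ weight $1/r_i$. The total weight is at most $t(1+\ln n)$. Apply Claim~\ref{cl:sample} with $b=\lceil\ln(t(1+\ln n))\rceil$, and open the resulting set. The missed weight is at most $1$, so at most $r_i$ points of $S_0\cap G_i$ are undominated. Open these points too. Now all of $S_0$ is dominated, so every point is served.

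\emph{Part (ii).} Apply Claim~\ref{cl:sample} to the sets $\Gamma_1(f)$, $f\in U$, with weights $y_f$ and $b=\lceil\ln(k/r_{\min})\rceil$, and open the resulting set. The undominated points have mass at most $ke^{-b}\le r_{\min}$. As in~\cite{hs86}, take a maximal set $Q$ of unserved points whose balls $\Gamma_1(v)$ are pairwise disjoint. Each of these balls is entirely undominated and has mass at least $1$, so $|Q|\le r_{\min}$. By maximality, $Q$ meets $\Gamma_2(u)$ for every unserved $u$. We open $Q$, which is $1$-fair.

\emph{Part (iii).} Let $\theta\in(0,1]$. Call a point $u$ \emph{light} if $y(\Gamma_2(u))\le2-\theta$.

\begin{claim}\label{cl:light}
In time polynomial in $1/\theta$ and the input size, one can find an $O(\theta^{-3}\ln(4/\theta))$-fair set that serves all light points.
\end{claim}

\begin{proof}
Let $v$ be light and let $f\in\Gamma_1(v)$. The balls $\Gamma_1(v)$ and $\Gamma_1(f)$ both have mass at least $1$, and both lie in $\Gamma_2(v)$. Therefore
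\begin{equation}\label{eq:overlap}
y\bigl(\Gamma_1(f)\cap\Gamma_1(v)\bigr)\ge\theta.
\end{equation}

We start with no centers and run \emph{phases} until all light points are served. At the start of a phase, take a maximal set $Q$ of unserved light points whose balls $\Gamma_1(v)$ are pairwise disjoint. The set $Q$ stays fixed during the phase. For $v\in Q$, let $W_v$ be the currently undominated part of $\Gamma_1(v)$. At the start of the phase, $W_v=\Gamma_1(v)$ because $v$ is unserved. Call $v\in Q$ \emph{active} while $y(W_v)>\theta/2$, even if $v$ has become served in the meantime. The phase repeats the following step until no point is active.

\emph{One step.} For each active $v$, let
\[
T_v=\Bigl\{f\in\Gamma_1(v):\ y\bigl(\Gamma_1(f)\cap W_v\bigr)\ge\tfrac\theta4\,y(W_v)\Bigr\}.
\]
By~\eqref{eq:overlap}, the symmetry of $d$, and the bound $y(\Gamma_1(v))\le2$,
\[
\theta\,y(W_v)\le\sum_{f'\in W_v}y_{f'}\,y\bigl(\Gamma_1(f')\cap\Gamma_1(v)\bigr)
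=\sum_{f\in\Gamma_1(v)}y_f\,y\bigl(\Gamma_1(f)\cap W_v\bigr)
\le\Bigl(y(T_v)+\frac\theta2\Bigr)y(W_v).
\]
Hence $y(T_v)\ge\theta/2$.

Assign each active $v$ fractionally to the groups, giving the share $y(T_v\cap G_i)/y(T_v)$ to $G_i$. The sets $T_v$ are disjoint, so $G_i$ receives at most $(2/\theta)r_i$ in total. By the integrality of network flows, we can assign each active $v$ to a single group that meets $T_v$, so that $G_i$ receives at most $\lceil2/\theta\rceil r_i$ points. For each active $v$, open one point of $T_v$ in its assigned group.

A step thus opens a $\lceil2/\theta\rceil$-fair set. By the definition of $T_v$, it multiplies $y(W_v)$ by at most $1-\theta/4$ for every active $v$. Since $y(W_v)\le2$ initially, a phase has at most $\lceil(4/\theta)\ln(4/\theta)\rceil$ steps.

\emph{The number of phases.} Let $u$ be any light point that is unserved at the start of a phase. By the maximality of $Q$, there are $v\in Q$ and $f\in\Gamma_1(u)\cap\Gamma_1(v)$. The set $\Gamma_1(f)\cap\Gamma_1(v)$ lies in $\Gamma_2(u)$ and has mass at least $\theta$ by~\eqref{eq:overlap}. None of it is dominated at the start of the phase. At the end of the phase, its undominated part lies in $W_v$ and so has mass at most $\theta/2$.

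Thus the dominated mass in $\Gamma_2(u)$ grows by at least $\theta/2$ in every phase that starts with $u$ unserved. Since $y(\Gamma_2(u))\le2$, there are at most $4/\theta$ phases. Multiplying the three bounds proves the claim.
\end{proof}

Apply Claim~\ref{cl:sample} to the sets $\Gamma_2(u)$ of the points $u$ that are not light, with unit weights and $b=\lfloor\ln n/(2-\theta)\rfloor+1$. Since $ne^{-b(2-\theta)}<1$, all these points are served. Add the set from Claim~\ref{cl:light}. As $1/(2-\theta)\le(1+\theta)/2$, the union serves all points and is $\beta$-fair for
\[
\beta=\tfrac12\ln n+O\bigl(\theta\ln n+\theta^{-3}\ln(4/\theta)\bigr).
\]
The choice $\theta=1/\lceil(\ln n)^{1/4}\rceil$ gives (iii).
\end{proof}

\section{Further Related Work}\label{sec:related}

Kleindessner, Awasthi and Morgenstern~\cite{kleindessner} proposed fair $k$-center for data summarization, and Jones, Nguyen and Nguyen~\cite{jones} gave a fast $3$-approximation. The problem is the partition-matroid case of matroid center, for which Chen et al.~\cite{chen} had obtained the same factor. Both $3$-approximations assign disjoint balls to groups, as does the flow step in Claim~\ref{cl:light}. Factors below $3$ are known under geometric assumptions: $2.5$ on the real line~\cite{angelidakis}, and $1+\sqrt3$ in Euclidean space in time exponential in $k$~\cite{lin}.

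The closest lower bounds are those of Thejaswi~\cite{thejaswi} and Chuzhoy et al.~\cite{chuzhoy}. The latter stack instances of hypergraph vertex cover~\cite{dgkr} to show that the $O(\log^*n)$-approximation for asymmetric $k$-center~\cite{pv} is essentially optimal. A constant number of layers gives their factor-$3$ bound for $k$-center with costs. The root, the layers, and the use of many copies to fit consecutive layers together are their ideas. We add covering instances whose parameters give the sharp $\ln\ln n$ bound under $\p\ne\np$, the separate budgets that raise the bound to $\frac12\ln n$, and the matching algorithms. Hadamard codes have replaced long codes before in hypergraph reductions of limited size, for example in~\cite{ks}.

Logarithmic bicriteria lower bounds are known for other fair location problems, including colorful $k$-center~\cite{anegg} and individually fair facility location with radius factor below $3$~\cite{dabas}. They come from direct reductions from set cover. By Theorem~\ref{thm:alg}(i), a logarithmic bound cannot hold for fair $k$-center with a fixed number of groups at radius factor $2$, unless $\p=\np$.

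\section{Conclusions}\label{sec:conclusions}

The factor-$3$ barrier for fair $k$-center does not depend on meeting the requirements exactly. Assuming $\p\ne\np$, it holds until they may be exceeded by a factor $(1\pm o(1))\ln\ln n$ for any fixed number $t\ge2$ of groups, and by a factor $(\frac12\pm o(1))\ln n$ in general. At these thresholds, factor $2$ becomes achievable. All radius factors in $[2,3)$ therefore need asymptotically the same relaxation.

Our bounds match for a constant number of groups and for polynomially many groups. We leave open the exact threshold in between, for example for polylogarithmic $t$, where Theorem~\ref{thm:alg} gives $\ln t+\ln\ln n+O(1)$. It would also be interesting to determine the second-order term in the bound $\frac12\ln n$.

\end{document}
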